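# Limits of Trajectory Prediction by LQR Reconstruction with an Unknown Control Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who reconstructs the finite-horizon linear quadratic regulator (LQR) of an agent can use it to predict the agent's motion. We ask how accurate the prediction can be when the horizon must be inferred from observations with Gaussian noise of level $\sigma$. The plant is controllable with invertible state matrix, and the terminal weight $H$ is positive definite. Errors are worst case over horizons and bounded current states.

Even if the target and all weights are known, every predictor of the remaining trajectory has error of order at least $\sqrt\sigma$, unless $H$ equals the stabilizing Riccati solution $P$. Longer observation does not help. If a mode on the unit circle carries no running cost, the error does not tend to zero at all.

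When $P$ exists, $H-P$ is invertible and the stationary closed loop is diagonalizable, we determine the minimax error up to constants, jointly in the noise, the look-ahead and the uncertainty in $H$. With exact weights and unlimited look-ahead, its exponent in $\sigma$ is $1/2$ for almost every $H$. Every exponent in $(0,1/2)$ also occurs, already for a planar integrator.

## I. Introduction

Mobile agents move in plain view, and an observer who learns their controller can anticipate where they will go. Qu, He and Duan [1] (see also [2]) develop this idea for a finite-horizon LQR. They estimate the target and the weights from past runs, and fit the control horizon to the observed part of the current run. Solving the reconstructed problem then predicts the remaining inputs and states. Their Theorem 5 bounds the effect of a horizon error on the next input when the horizon is long. This leaves a question about the rest of the run: *How accurately can any method predict it when the horizon must be inferred from noisy data?*

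Work on inverse optimal control has concentrated on the weights. Identifiability and consistency for finite horizons are studied in [3], [4], and demonstrations of random length in [5], [6]. Jin, Li and Fridovich-Keil [7] bound the action prediction error at unseen states for a receding-horizon controller with known horizon. Lower bounds for learning to control, such as [8], concern an unknown plant. We know of no earlier lower bound for prediction when the plant and cost are known but the horizon is not.

The scalar case explains the difficulty. With stationary pole $\rho\in(0,1)$ and $N$ steps left, an optimal trajectory is proportional to $\rho^k+c\rho^{2N-k}$. The horizon affects the present by about $\rho^{2N}$ and the end of the run by about $\rho^N$. A deviation of size $\sqrt\sigma$ can therefore hide under noise of size $\sigma$. In higher dimensions the terminal weight can couple a slow mode to a fast one, which hides a larger deviation.

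Our tools have classical sources. The decomposition into forward and backward modes is a standard parametrization of finite-horizon solutions [9], [10]. The reduction of a minimax risk to pairs of nearby models follows Le Cam and Donoho–Liu [11], [12]. Demanet and Townsend [13] obtain fractional powers of the noise in analytic extrapolation by balancing two geometric terms, as we do. Their exponent is set by a domain of analyticity. Ours depends on the position of the terminal weight relative to a flag of invariant subspaces, the kind of geometry used in [14] to describe Riccati flows.

We prove the following.

- With exact target and weights, the error is at least of order $\sqrt\sigma$ unless $H=P$, uniformly in the observation length. This order is attained when $P$ exists and the Riccati recursion is monotone. An unpenalized unit-circle mode rules out uniformly consistent prediction.
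- When $P$ exists and $H-P$ is invertible, we give matching upper and lower bounds for every look-ahead and every small uncertainty in $H$. They match up to constants for a diagonalizable closed loop, and up to logarithms otherwise.
- On the robot model of [1], we construct weights that realize each exponent in $(0,1/2)$. In these examples, knowing every parameter except the horizon gives no better exponent than knowing only a compact class of systems with the same bounds on the pole moduli.

Section II defines the risk. Section III proves the general lower bounds, and Section IV gives the exact rate. Examples and conclusions are in Sections V and VI, and proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Model Description

The state $x_k\in\mathbb R^n$, measured from the target, obeys
$$x_{k+1}=Ax_k+Bu_k .$$
As in [1], $(A,B)$ is controllable, $A$ is invertible and $B$ has full column rank. We put the present at time $0$. The agent started at time $-l$, where $l\ge n$, and will stop at time $N\ge1$. It minimizes
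$$x_N^THx_N+\sum_{k=-l}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right),\qquad H,R\succ0,\quad Q\succeq0 .$$
We call the remaining length $N$ the horizon. The observer sees
$$y_k=x_k+\sigma\omega_k,\qquad -l\le k\le0,$$
where $0<\sigma\le1$ and the $\omega_k$ are independent standard Gaussian vectors. An invertible output matrix, or noise covariance $\sigma^2\Gamma$ with fixed $\Gamma\succ0$, only changes constants. Averaging $M$ independent readings of this segment replaces $\sigma$ by $\sigma/\sqrt M$.

### B. Problem Formulation

The observer is given $A,B,Q,R$ and the target. The terminal weight is known to lie in
$$\mathcal H_\varepsilon=\{H'=H'^T:\|H'-H\|\le\varepsilon\},\qquad 0\le\varepsilon\le\min\{1,\lambda_{\min}(H)/2\}.$$
A trajectory is *admissible* if it is optimal for some $H'\in\mathcal H_\varepsilon$ and some finite $N$, and its current state satisfies $\|x_0\|\le1$. For a look-ahead $s\in\{1,2,\dots,\infty\}$, define
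$$\mathcal R(\sigma,s,\varepsilon)=\inf_{\hat x}\ \sup_{x\text{ admissible}}\ \mathbb E\max_{1\le k\le\min\{N,s\}}\|\hat x_k-x_k\| .$$
The infimum is over all sequences of measurable functions of the observations. The predictor need not report $N$, and is not scored after the agent stops. We write $\mathcal R(\sigma)=\mathcal R(\sigma,\infty,0)$.

**Remark 1.** For $\varepsilon=0$ the observer could simulate past runs. Lower bounds on $\mathcal R(\sigma)$ therefore apply to every reconstruction method, with any number of training runs generated independently of the current horizon and state.

Norms are Euclidean or spectral. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(A,B,H,Q,R)$. These constants never depend on $l,N,\sigma,s$ or $\varepsilon$.

We use two standard statistical arguments.

**Lemma 1.** *Consider pairs $x,x'$ of admissible trajectories, and times $1\le k\le s$ that exceed neither horizon.*

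*i) If $\sum_{t=-l}^0\|x_t-x'_t\|^2\le\sigma^2$, then $\mathcal R(\sigma,s,\varepsilon)\ge\|x_k-x_k'\|/4$.*

*ii) Fix $0\le q\le l$ and put $\delta^2=\sum_{t=-q}^0\|x_t-x'_t\|^2$. If $\|x_k-x'_k\|\le(1+\delta/\sigma)E$ for all such pairs and times, then $\mathcal R(\sigma,s,\varepsilon)\le\big(2+2\sqrt{n(q+1)}\big)E$.*

*Proof.* Appendix A. ∎

The predictor in ii) is a least-squares fit. To predict time $k$, it fits only trajectories whose horizon is at least $k$.

## III. Lower Bounds on the Prediction Error

### A. Comparison with the Infinite Horizon Case

**Assumption 1.** There is no nonzero $v\in\mathbb C^n$ with $Qv=0$ and $Av=\lambda v$, $|\lambda|=1$.

This holds whenever $Q\succ0$. Under Assumption 1, the equation
$$P=Q+A^TPA-A^TPBS^{-1}B^TPA,\qquad S=R+B^TPB,$$
has a unique stabilizing solution $P\succeq0$ [15]. Put
$$K=S^{-1}B^TPA,\qquad F=A-BK,\qquad G=F^T,\qquad W=\sum_{t\ge0}F^tBS^{-1}B^TG^t .$$
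The matrix $F=(I+BR^{-1}B^TP)^{-1}A$ is stable and invertible, and $W\succ0$ by controllability. For a terminal weight $H'\succ0$, define
$$\Delta(H')=(H'-P)\big(I+W(H'-P)\big)^{-1},\qquad \Delta=\Delta(H).$$
Let $H_1=Q+A^T(H^{-1}+BR^{-1}B^T)^{-1}A$ be the result of one Riccati step from $H$.

**Lemma 2.** *Let Assumption 1 hold.*

*i) The map $\Delta(\cdot)$ is a diffeomorphism from the positive definite cone onto an open set of symmetric matrices. It preserves $\preceq$ and $\prec$, and $\ker\Delta(H')=\ker(H'-P)$.*

*ii) The optimal trajectories with terminal weight $H'$ and horizon $N$ are exactly*
$$x_k=F^k\xi-WG^{N-k}\Delta(H')F^N\xi,\qquad -l\le k\le N,\quad\xi\in\mathbb R^n. \tag{1}$$
*Moreover, $\|\xi\|\asymp\|x_0\|$ for all $H'\in\mathcal H_\varepsilon$ and $N\ge1$.*

*iii) $\Delta(H_1)=G\Delta F$.*

*Proof.* Appendix B. ∎

Suppose $N$ and $H$ are known. By (1), each future state is a uniformly bounded linear function of $x_0$, so substituting $y_0$ for $x_0$ gives error $O(\sigma)$. This is the benchmark for what follows.

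For unknown $N$, the risk is governed by a deterministic problem. We set $F^\infty=G^\infty=0$.

**Problem 1** (Largest Hidden Deviation).
$$\begin{aligned}\Omega(\sigma,s,\varepsilon)=\sup\ &\|G^{N-k}XF^N\xi\|\\ \text{s.t. }\ &\|G^NXF^N\xi\|\le\sigma,\quad\|\xi\|\le1,\quad1\le k\le\min\{N,s\},\quad N<\infty,\\ &X=\Delta(H')-G^d\Delta(H'')F^d,\quad H',H''\in\mathcal H_\varepsilon,\quad d\in\{0,1,\dots,\infty\}.\end{aligned}$$

**Lemma 3.** *Under Assumption 1, $\Omega(\sigma,s,\varepsilon)\lesssim\mathcal R(\sigma,s,\varepsilon)\lesssim\sigma+\Omega(\sigma,s,\varepsilon)$.*

*Proof.* Appendix C. ∎

Since $\Omega\le\sigma\max_{1\le k\le s}\|G^{-k}\|$, a fixed number of steps can always be predicted with error $O(\sigma)$. An analysis of the next input alone therefore cannot detect the losses below.

### B. Final-state Only Setting

One setting of [1] has $Q=0$. Assumption 1 then fails whenever $A$ has an eigenvalue of modulus one, as it does for an integrator. The next theorem covers every failure of the assumption.

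**Theorem 1.** *If Assumption 1 fails, then $\mathcal R(\sigma)\gtrsim1$.*

*Proof.* Appendix D. ∎

### C. Classic LQR Setting

**Theorem 2.** *Let Assumption 1 hold.*

*i) If $H\ne P$, then $\mathcal R(\sigma)\gtrsim\sqrt\sigma$.*

*ii) If $H\ne P$ and $H_1-H$ is positive or negative semidefinite, then $\mathcal R(\sigma)\asymp\sqrt\sigma$.*

*iii) If $H=P$, then $\mathcal R(\sigma)\lesssim\sigma$.*

*Proof.* Appendix E. ∎

The rate $\sigma$ thus survives only when the gains do not depend on the horizon. In every other case, $M$ readings give at best $M^{-1/4}$ in place of $M^{-1/2}$. Part ii) covers the monotone Riccati sequences used in the sensitivity analysis of [1]. It also covers the common choice $H=Q\succ0$, for which $H_1\succ H$.

**Remark 2.** Part i) needs only horizons of order $\log(e/\sigma)$. The shorter horizon in the proof is at most of this order. The gap $d$ can be cut off at the same order, since $G^d\Delta F^d$ is then smaller than any prescribed constant times $\sigma$.

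## IV. Exact Prediction Rate and LQR Reconstruction

### A. Exact Rate

Let $\rho_1>\dots>\rho_r$ be the distinct moduli of the eigenvalues of $F$. Let $V_i$ be the real spectral subspace for the moduli $\rho_1,\dots,\rho_i$, with $V_0=\{0\}$. Define
$$\theta_{ij}=\frac{\log\rho_i}{\log\rho_i+\log\rho_j},\qquad\Delta_d=\Delta-G^d\Delta F^d .$$
Call a pair $(i,j)\in\{1,\dots,r\}^2$ *coupled* if
$$0\ne\Delta_dz\perp V_{j-1}\quad\text{for some }z\in V_i\text{ and }d\in\{1,2,\dots,\infty\}.$$
For such a pair, a motion that decays no faster than $\rho_i^k$ causes a terminal deviation that fades, backward in time, at least as fast as $\rho_j^k$. If $H\neq P$, the pair $(r,1)$ is coupled.

For $0\le\gamma\le1$, put
$$\psi_{ij}(\gamma)=\min\{\sigma\rho_j^{-s},\ \gamma^{1-\theta_{ij}}\sigma^{\theta_{ij}}\},\qquad \Psi=\max_{(i,j)\text{ coupled}}\psi_{ij}(1)+\psi_{1r}(\varepsilon).$$
Finally, let $\kappa=(\log(e/\sigma))^b$, where $b+1$ is the size of the largest Jordan block of $F$.

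**Theorem 3.** *Let Assumption 1 hold and $H\ne P$. Then $\mathcal R(\sigma,s,\varepsilon)\gtrsim\Psi/\kappa$. If $H-P$ is invertible, then also $\mathcal R(\sigma,s,\varepsilon)\lesssim\kappa^2\Psi$.*

*In particular, if $H-P$ is invertible and $F$ is diagonalizable over $\mathbb C$, then $\mathcal R(\sigma,s,\varepsilon)\asymp\Psi$ and*
$$\mathcal R(\sigma)\asymp\sigma^\theta,\qquad\theta=\min_{(i,j)\text{ coupled}}\theta_{ij}.$$

*Proof.* Appendix F. ∎

**Corollary 1.** *Fix $A,B,Q,R$ satisfying Assumption 1, with $F$ diagonalizable. For almost every $H\succ0$,*
$$\mathcal R(\sigma,s,\varepsilon)\asymp\min\left\{\sigma\rho_r^{-s},\ \sqrt\sigma+\varepsilon^{1-\theta_{1r}}\sigma^{\theta_{1r}}\right\}.$$

*Proof.* For each $d\in\{1,\dots,\infty\}$, the map $Z\mapsto Z-G^dZF^d$ is a linear bijection of the symmetric matrices. By Lemma 2 i), outside a countable union of null sets of $H$, every form $\Delta_d$ is nondegenerate on every $V_i$. Then $\Delta$ is invertible, $(r,r)$ is coupled, and every coupled pair has $j\le i$, so that $\theta_{ij}\ge1/2$. The maximum in $\Psi$ is therefore $\psi_{rr}(1)$. ∎

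The error first grows with the look-ahead, at a rate set by the fastest pole, and then saturates. The corollary also shows how accurately $H$ needs to be identified. For $s=\infty$, uncertainty in $H$ leaves the rate $\sqrt\sigma$ unchanged exactly when
$$\varepsilon\lesssim\sigma^{(1-\log\rho_1/\log\rho_r)/2}.$$

### B. Prediction without Reconstruction

We now withhold the remaining parameters. Let $\Theta$ be a compact set of tuples $(A,B,H,Q,R)$ satisfying Section II-A and Assumption 1. Suppose the eigenvalue moduli of all the matrices $F$ lie in $[\rho_-,\rho_+]\subset(0,1)$. The target $g$ is also unknown, with $\|g\|\le1$. The observer knows $\Theta$, sees $g+x_k+\sigma\omega_k$, and predicts $g+x_k$.

**Theorem 4.** *If $l\ge4n$, some predictor has worst-case expected error at most*
$$C_\Theta\,\sigma^{\theta_*}(\log(e/\sigma))^{4n},\qquad\theta_*=\frac{\log\rho_+}{\log\rho_++\log\rho_-},$$
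*over the whole remaining trajectory. The bound is uniform over $\Theta$, $g$, $N$ and $\|x_0\|\le1$.*

*Proof.* Appendix G. ∎

Suppose $\Theta$ contains a system with $\rho_1=\rho_+$, $\rho_r=\rho_-$ and $H\ne P$. By Theorem 3, the exponent $\theta_*$ is optimal if $\Theta$ also contains a neighborhood of that terminal weight, or if $(1,r)$ is coupled. In the second case, exact recovery of the plant, the target and all weights does not improve the exponent.

### C. Control Input Prediction

**Corollary 2.** *Let Assumption 1 hold and $H\ne P$. Suppose $A$ and $F^{-1}$ have no common eigenvalue, as is the case when $A$ has spectral radius at most one. For all sufficiently small $\sigma$, the minimax risk for the loss $\max_{0\le k<N}\|\hat u_k-u_k\|$ is $\asymp\mathcal R(\sigma,\infty,\varepsilon)$.*

*Proof.* Appendix H. ∎

## V. Examples

The first two examples use the robot model of [1, Sec. VI], namely $A=I_2$ and $B=0.2I_2$.

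### A. The Weights of the Robot Experiment

That experiment has $H=5I_2$, $Q=0.1I_2$ and $R=0.5I_2$. Here $H_1=(0.1+5/1.4)I_2\prec H$, so Theorem 2 gives $\mathcal R(\sigma)\asymp\sqrt\sigma$. By Corollary 2, the inputs have the same rate. If $Q$ is replaced by $0$, Theorem 1 gives $\mathcal R(\sigma)\gtrsim1$.

### B. Every Exponent below One Half

Choose $1>\rho_1>\rho_2>0$, and set $R=0.04I_2$ and $Q=\operatorname{diag}\big((1-\rho_i)^2/\rho_i\big)$. Substitution gives
$$P=\operatorname{diag}(\rho_i^{-1}-1),\qquad F=\operatorname{diag}(\rho_i),\qquad W=\operatorname{diag}\Big(\frac{\rho_i}{1-\rho_i^2}\Big).$$
We have $P\succ0$ and $\Delta(P)=0$. For small $\mu\ne0$, Lemma 2 i) therefore provides $H\succ0$ with
$$\Delta=\begin{pmatrix}0&\mu\\\mu&0\end{pmatrix}.$$
This matrix is invertible and maps $V_1$ into $V_1^\perp$, so $(1,2)$ is coupled. Theorem 3 gives $\mathcal R(\sigma)\asymp\sigma^{\theta_{12}}$, and $\theta_{12}$ takes every value in $(0,1/2)$ as the poles vary.

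For a rational instance, take $\rho_1=1/2$ and $\rho_2=1/4$, with
$$Q=\begin{pmatrix}1/2&0\\0&9/4\end{pmatrix},\qquad H=\begin{pmatrix}2&2\\2&13/4\end{pmatrix},\qquad\text{so that}\quad\Delta=\begin{pmatrix}0&15/8\\15/8&-135/64\end{pmatrix}.$$
Again $(1,2)$ is coupled, and $\mathcal R(\sigma)\asymp\sigma^{1/3}$. Accuracy $\eta$ requires on the order of $\eta^{-6}$ readings, whereas order $\eta^{-2}$ suffices when the horizon is known.

### C. Scalar Terminal Weights

Exponents below $1/2$ also arise when one simply tunes $H=hI$. Consider any system satisfying Assumption 1 for which $P\succ0$ and $V_1$ contains no eigenvector of $P$. This forces $r\ge2$.

By Lemma 2 i), $\Delta(hI)$ is negative definite for small $h$ and positive definite for large $h$. At some intermediate $h$, there is thus a nonzero $z\in V_1$ with $\Delta(hI)z\perp V_1$. Since $z$ is not an eigenvector of $P$, we have $\Delta(hI)z\ne0$. Hence $(1,2)$ is coupled, and $\mathcal R(\sigma)\gtrsim\sigma^{\theta_{12}}/\kappa$ with $\theta_{12}<1/2$.

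## VI. Conclusion

An unknown horizon limits worst-case trajectory prediction even when every other parameter of the LQR has been reconstructed exactly. Unless the terminal weight is the stabilizing Riccati solution, no method has error $o(\sqrt\sigma)$, and coupling between modes can make the exponent arbitrarily small.

Two gaps remain under Assumption 1. When $H-P$ is singular and $H_1-H$ is indefinite, we prove lower and upper bounds that need not match. When $F$ has nontrivial Jordan blocks, Theorem 3 leaves logarithmic factors undetermined.

## Appendix A: Proof of Lemma 1

i) The two Gaussian laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their densities $p,p'$ satisfy $\int\min\{p,p'\}\ge1/2$. The triangle inequality gives
$$\mathbb E\|\hat x_k-x_k\|+\mathbb E'\|\hat x_k-x'_k\|\ge\tfrac12\|x_k-x'_k\|.$$

ii) For each $k$, consider the admissible trajectories with horizon at least $k$. Choose one whose distance from the data on $[-q,0]$ is within $\sigma$ of the infimum, and let $\hat x_k$ be its state at time $k$. The choice is measurable if we take the first suitable member of a countable family whose restrictions to $[-q,0]$ are dense.

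For $k\le N$ the true trajectory is among those considered. The chosen and true trajectories therefore satisfy $\delta\le\sigma+2\sigma\|\omega\|$, where $\omega=(\omega_{-q},\dots,\omega_0)$. The error is at most $(2+2\|\omega\|)E$ at all scored times simultaneously. Finally, $\mathbb E\|\omega\|\le\sqrt{n(q+1)}$. ∎

## Appendix B: Proof of Lemma 2

Put $v_k=u_k+Kx_k$, so that $x_{k+1}=Fx_k+Bv_k$. We use the identities
$$x_k^TQx_k+u_k^TRu_k=x_k^TPx_k-x_{k+1}^TPx_{k+1}+v_k^TSv_k, \tag{2}$$
$$W=FWG+BS^{-1}B^T. \tag{3}$$

i) Fix $z$. Set $x_k=WG^{-k}W^{-1}z$ for $k\le0$, and $v_k=S^{-1}B^TG^{-k-1}W^{-1}z$ for $k<0$. By (3) these sequences satisfy the dynamics, and they vanish as $k\to-\infty$. Summing (2) over $k<0$ gives $z^T(W^{-1}-P)z\ge0$.

With $D=H'-P$, it follows that $W^{-1}+D\succeq H'\succ0$. Hence $I+WD$ is invertible and
$$\Delta(H')=W^{-1}-W^{-1}(W^{-1}+D)^{-1}W^{-1}=(I+DW)^{-1}D .$$
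The first expression gives the diffeomorphism and order properties. The second gives the kernel.

ii) Given $\xi$, put $w=\Delta(H')F^N\xi$ and $v_k=-S^{-1}B^TG^{N-1-k}w$. By (3), these inputs generate (1). Also
$$x_N=(I+WD)^{-1}F^N\xi,\qquad Dx_N=w. \tag{4}$$
By (2), the cost is $x_{-l}^TPx_{-l}+\sum v_k^TSv_k+x_N^TDx_N$. Its gradient in $v_k$ is $2(Sv_k+B^TG^{N-1-k}Dx_N)$, which vanishes. For a fixed initial state, the cost is strictly convex in $u$, and $u\mapsto v$ is an affine bijection. So (1) is optimal.

By (4), distinct $\xi$ give distinct trajectories. The optimal trajectories form an $n$-dimensional space, so all of them arise in this way.

Next, $x_0=(I-WG^N\Delta(H')F^N)\xi$. If $x_0=0$, the optimal continuation is zero, and (4) gives $\xi=0$. The matrix in this formula is therefore invertible. It is continuous in $H'$, and tends to $I$ uniformly on compact sets as $N\to\infty$. Hence it and its inverse are uniformly bounded.

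iii) Take $H'=H$ and $N=1$, and put $Y=G\Delta F$. By (2) and (4),
$$x_0^T(H_1-P)x_0=v_0^TSv_0+x_1^Tw=(x_1-Bv_0)^Tw=x_0^TY(I-WY)^{-1}x_0 .$$
Both matrices are symmetric, so $H_1-P=Y(I-WY)^{-1}$. Substitution gives $\Delta(H_1)=Y$. ∎

## Appendix C: Proof of Lemma 3

Let $x$ and $x'$ have parameters $(H',N,\xi)$ and $(H'',N+d,\xi+\alpha)$, with $d\ge0$. Let $X$ be as in Problem 1. For $t\le N$, (1) gives
$$e_t:=x'_t-x_t=\big(F^t-WG^{N+d-t}\Delta(H'')F^{N+d}\big)\alpha+WG^{N-t}XF^N\xi. \tag{5}$$

*Lower bound.* Take a feasible point of Problem 1. If $d=\infty$, replace $d$ by a large integer. The first constraint then holds with $2\sigma$, and the objective changes arbitrarily little.

Apply (5) with $\alpha=0$ and with $c\xi$ in place of $\xi$. Then
$$\sum_{t=-l}^0\|e_t\|^2\le4c^2\sigma^2\sum_{t\ge0}\|WG^t\|^2 .$$
For a small constant $c$, independent of $l$, this is at most $\sigma^2$ and both trajectories are admissible. Since $\|e_k\|\gtrsim\|G^{N-k}XF^N\xi\|$, Lemma 1 i) gives $\mathcal R\gtrsim\Omega$.

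*Upper bound.* Take any admissible pair, ordered by horizon, and let $\delta$ be its distance on $[-n,0]$. Write (5) as
$$e_t=F^t\alpha+WG^{-t}\beta,\qquad\beta=G^NXF^N\xi-G^{N+d}\Delta(H'')F^{N+d}\alpha .$$
Then $e_0-F^ne_{-n}=(W-F^nWG^n)\beta$. The matrix on the right is an $n$-step controllability Gramian, so it is invertible. It follows that $\|\beta\|\lesssim\delta$, then $\|\alpha\|\lesssim\delta$, and then $\|G^NXF^N\xi\|\lesssim\delta$.

Since $\|\xi\|\lesssim1$, dividing $\xi$ by a constant multiple of $1+\delta/\sigma$ makes it feasible in Problem 1. For $1\le k\le\min\{N,s\}$, (5) now gives
$$\|e_k\|\lesssim\delta+(1+\delta/\sigma)\Omega\le(1+\delta/\sigma)(\sigma+\Omega).$$
Apply Lemma 1 ii) with $q=n$. ∎

## Appendix D: Proof of Theorem 1

We use the idea of null controllability with vanishing energy [16]. Let $v$ violate Assumption 1, and let $U$ be the span of its real and imaginary parts. Then $AU=U$, $QU=\{0\}$, and the powers $A^t|_U$, $t\in\mathbb Z$, are bounded. Fix $a\in U$ with $\|a\|=1/2$, and put $c_0=\inf_t\|A^ta\|>0$. Let $x^{(N)}$ be the optimal trajectory with horizon $N$ and initial state $x_{-l}=A^{-l}a$.

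We first show that its cost tends to zero as $N\to\infty$. Split the initial state into $q$ equal parts. Let the $i$th part drift freely until the $i$th block of $n$ steps, and steer it to zero during that block. Superpose these motions.

At each time the input is $O(1/q)$, and the state is within $O(1/q)$ of $U$. After $qn$ steps the state is zero. For $N\ge qn$, the optimal cost is therefore $O(1/q)$.

Since $H,R\succ0$, we obtain $x_N^{(N)}\to0$, and $x_t^{(N)}\to A^ta$ for each fixed $t$. All sufficiently long horizons thus give admissible trajectories within distance $\sigma/2$ of the free motion on $[-l,0]$. Choose such an $N$ with $\|x_N^{(N)}\|\le c_0/4$. Then choose $N'>N$ with $\|x_N^{(N')}\|\ge3c_0/4$. Lemma 1 i) at time $N$ gives $\mathcal R(\sigma)\ge c_0/8$. ∎

## Appendix E: Proof of Theorem 2

By Lemma 3 it suffices to bound $\Omega=\Omega(\sigma,\infty,0)$.

i) Since $\Delta\ne0$, the numbers $t_N=\|\Delta F^N\|$ are positive. They tend to zero and satisfy $t_{N+1}\ge t_N/\|F^{-1}\|$. The first $N\ge1$ with $t_N\le\sqrt\sigma$ therefore has $t_N\gtrsim\sqrt\sigma$. With $\Delta^\dagger$ the pseudoinverse,
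$$\|G^N\Delta F^N\|=\|(\Delta F^N)^T\Delta^\dagger(\Delta F^N)\|\le\|\Delta^\dagger\|\sigma .$$
Take $d=\infty$ and $k=N$. Let $\xi$ be a small constant times a leading unit right singular vector of $\Delta F^N$. This point is feasible, so $\Omega\gtrsim t_N\gtrsim\sqrt\sigma$.

ii) By Lemma 2, $\Delta-G\Delta F=\Delta(H)-\Delta(H_1)$ is semidefinite. So is every
$$X=\Delta-G^d\Delta F^d=\sum_{0\le t<d}G^t(\Delta-G\Delta F)F^t .$$
These matrices are uniformly bounded. At a feasible point,
$$\|XF^N\xi\|^2\le\|X\|\,|\xi^TG^NXF^N\xi|\lesssim\sigma .$$
The nonnegative powers of $G$ are bounded, so $\Omega\lesssim\sqrt\sigma$.

iii) Here $\Delta=0$, so $\Omega=0$. ∎

## Appendix F: Proof of Theorem 3

Since $\psi_{ij}(1)\ge\sigma$, Lemma 3 reduces the theorem to the same bounds on $\Omega$. Let $\Pi_p$ be the real spectral projector of $F$ for the modulus $\rho_p$. Then $w\perp V_j$ if and only if $\Pi_p^Tw=0$ for all $p\le j$. The Jordan form gives
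$$\|F^t\Pi_p\|=\|G^t\Pi_p^T\|\lesssim\kappa\rho_p^t\qquad\text{for integers }t\text{ with }|t|\lesssim\log(e/\sigma). \tag{6}$$
We also use the identity $\rho_i^{1-\theta_{ij}}\rho_j^{-\theta_{ij}}=1$.

***a) Lower bound.*** Let $\sigma\le\gamma\le1$. Suppose a matrix $X$ allowed in Problem 1 and a unit vector $z\in V_i$ satisfy
$$Xz\perp V_{j-1},\qquad\|Xz\|\asymp\gamma. \tag{7}$$
We claim that $\Omega\gtrsim\psi_{ij}(\gamma)/\kappa$.

Let the real number $N_*\ge0$ solve $\gamma\rho_i^{N_*}=\sigma\rho_j^{-N_*}$. Both sides then equal $\gamma^{1-\theta_{ij}}\sigma^{\theta_{ij}}$. Take
$$k=N=\min\{s,\lfloor N_*\rfloor+1\},\qquad\xi=\mu F^{-N}z .$$
Here $N\lesssim\log(e/\sigma)$. By (6), $\|\xi\|\lesssim\kappa\mu\rho_i^{-N}$ and $\|G^NXF^N\xi\|\lesssim\kappa\mu\gamma\rho_j^N$. The largest feasible $\mu>0$ therefore gives
$$\Omega\gtrsim\kappa^{-1}\min\{\gamma\rho_i^N,\ \sigma\rho_j^{-N}\}.$$
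If $s\le N_*$, the minimum is $\sigma\rho_j^{-s}$. Otherwise it is at least $\rho_i\gamma^{1-\theta_{ij}}\sigma^{\theta_{ij}}$. This proves the claim.

Each coupled pair has a fixed witness for (7), with $X=\Delta_d$ and $\gamma=1$. This gives the first term of $\Psi$.

If $\varepsilon<\sigma$, the second term is at most $\sigma$ and is dominated by the first. Otherwise, choose unit vectors $z\in V_1$ and $w\perp V_{r-1}$. The symmetric matrix
$$Y=wz^T+zw^T-(w^Tz)zz^T$$
satisfies $Yz=w$. By Lemma 2 i), for a small constant $c>0$ there is $H'\in\mathcal H_\varepsilon$ with $\Delta(H')=\Delta+c\varepsilon Y$. Taking $H''=H$ and $d=0$ gives $X=c\varepsilon Y$. Thus (7) holds with $(i,j,\gamma)=(1,r,\varepsilon)$.

***b) A uniform angle bound.*** From now on $H-P$ is invertible, and hence so is $\Delta$. Every pair $(i,1)$ is then coupled. Let $j(i)$ be the largest $j$ for which $(i,j)$ is coupled, and define the seminorm
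$$\phi_i(w)=\sum_{p\le j(i)}\|\Pi_p^Tw\| .$$
We claim that, for some $c_0>0$,
$$\phi_i(w)\ge c_0\|w\|\qquad\text{for all }i,\quad 0\le d\le\infty,\quad w\in\Delta_dV_i. \tag{8}$$

A nonzero $w\in\Delta_dV_i$ with $\phi_i(w)=0$ would be orthogonal to $V_{j(i)}$. This is impossible if $j(i)=r$, and otherwise contradicts the maximality of $j(i)$. So (8) holds for each $d$ separately.

For $d=\infty$, invertibility of $\Delta$ gives $\phi_i(\Delta z)\gtrsim\|z\|$ on $V_i$. Since $\Delta_d\to\Delta$, we get $\phi_i(\Delta_dz)\gtrsim\|z\|\gtrsim\|\Delta_dz\|$ uniformly for large $d$. Only finitely many other $d$ remain, which proves (8).

***c) Selecting a pair of modes.*** Fix a feasible point of Problem 1, and put
$$z=F^N\xi,\qquad w=Xz,\qquad\tau=\|w\|.$$
The objective $\|G^{N-k}w\|$ is $\lesssim\tau$, so we may assume $\tau>\sigma$. As $\tau\lesssim\|F^N\|$, this forces $N\lesssim\log(e/\sigma)$. By (6),
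$$\|\Pi_pz\|\lesssim\kappa\rho_p^N,\qquad\|\Pi_p^Tw\|=\|G^{-N}\Pi_p^TG^Nw\|\lesssim\kappa\sigma\rho_p^{-N}. \tag{9}$$
We show that
$$\tau\lesssim\kappa\gamma\rho_i^N\quad\text{and}\quad\tau\lesssim\kappa\sigma\rho_j^{-N}, \tag{10}$$
either for $(i,j,\gamma)=(1,r,\varepsilon)$, or for a coupled pair $(i,j)$ and $\gamma=1$.

Let $L$ be a large constant. If $\tau\le L\kappa\varepsilon\rho_1^N$, the first alternative follows by summing the second estimate in (9).

Otherwise, let $i$ be the largest index with $\tau\le L\kappa\rho_i^N$. It exists for large $L$, because $\tau\lesssim\|z\|\lesssim\kappa\rho_1^N$. Put $z'=\sum_{p\le i}\Pi_pz\in V_i$. By (9) and the maximality of $i$, we have $\|z-z'\|\lesssim\tau/L$. Since $\|X-\Delta_d\|\lesssim\varepsilon$,
$$\|w-\Delta_dz'\|\lesssim\varepsilon\kappa\rho_1^N+\tau/L\lesssim\tau/L,$$
with constants independent of $L$. For $L$ large enough, (8) gives $\phi_i(w)\ge c_0\tau/2$. By (9), $\phi_i(w)\lesssim\kappa\sigma\rho_{j(i)}^{-N}$. This proves (10) for $(i,j(i),1)$.

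***d) Upper bound.*** Raise the two inequalities in (10) to the powers $1-\theta_{ij}$ and $\theta_{ij}$, and multiply them. This gives
$$\|G^{N-k}w\|\lesssim\tau\lesssim\kappa\gamma^{1-\theta_{ij}}\sigma^{\theta_{ij}}.$$
For $p\le j$, (6) gives
$$\|G^{N-k}\Pi_p^Tw\|=\|G^{-k}\Pi_p^TG^Nw\|\lesssim\kappa\sigma\rho_j^{-k}.$$
For $p>j$, (6) and (10) give
$$\|G^{N-k}\Pi_p^Tw\|\lesssim\kappa\rho_j^{N-k}\tau\lesssim\kappa^2\sigma\rho_j^{-k}.$$
Sum over $p$ and use $k\le s$. Together with the first bound, this yields $\|G^{N-k}w\|\lesssim\kappa^2\psi_{ij}(\gamma)\le\kappa^2\Psi$. ∎

## Appendix G: Proof of Theorem 4

Constants here depend on $\Theta$ and $\rho_\pm$. The stabilizing solution is continuous on $\Theta$ by the implicit function theorem, because $Z\mapsto Z-GZF$ is invertible. Schur triangularization gives $\|F^k\|\lesssim k^{n-1}\rho_+^k$ for $k\ge1$. The compactness argument in Lemma 2 ii) is therefore uniform on $\Theta$, and (1) gives
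$$\|x_k\|\lesssim k^{n-1}\rho_+^k,\qquad1\le k\le N. \tag{11}$$

Consider two trajectories, possibly from different systems, with both horizons at least $k$. Put $e_t=g'+x'_t-g-x_t$, and let $\delta$ be the norm of $e$ on $[-4n,0]$. Let $p$ be the product of the characteristic polynomials of $F$, $F^{-1}$, $F'$ and $F'^{-1}$. It is monic of degree $4n$, has bounded coefficients, and satisfies $|p(1)|\ge(1-\rho_+)^{4n}$.

By (1), $p$ applied to the time shift annihilates $x'-x$. It thus maps $e$ to the constant $p(1)(g'-g)$, so $\|g'-g\|\lesssim\delta$.

Moreover, $e$ satisfies the recurrence with characteristic polynomial $(\lambda-1)p(\lambda)$. Its companion matrix has size $4n+1$, bounded norm, and spectral radius at most $1/\rho_-$. Schur triangularization of this matrix, together with (11), gives
$$\|e_k\|\lesssim\min\{\delta k^{4n}\rho_-^{-k},\ \delta+k^{n-1}\rho_+^k\}.$$
Put $k_*=\log\sigma/\log(\rho_+\rho_-)$, so that $\sigma\rho_-^{-k_*}=\rho_+^{k_*}=\sigma^{\theta_*}$. Use the first bound for $k\le k_*$ and the second for $k>k_*$. In both cases,
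$$\|e_k\|\lesssim(1+\delta/\sigma)\,\sigma^{\theta_*}(\log(e/\sigma))^{4n}.$$
The proof of Lemma 1 ii) applies to any class of trajectories. Taking $q=4n$ proves the theorem. ∎

## Appendix H: Proof of Corollary 2

For the upper bound, set $\hat u_k=B^\dagger(\hat x_{k+1}-A\hat x_k)$ with $\hat x_0=y_0$. The resulting error is $\lesssim\sigma+\mathcal R$, and $\sigma\lesssim\mathcal R$ by Theorem 2 i).

For the lower bound, use the pairs from the lower bound in Appendix C. Their state difference is $e_t=WG^{N-t}w$, with $w=cXF^N\xi$. Hence
$$B(u'_t-u_t)=ZG^{N-1-t}w,\qquad Z=W-AWG .$$
If $Gv=\lambda v$ and $Zv=0$ with $v\ne0$, then $AWv=\lambda^{-1}Wv$, contrary to the hypothesis. By the Hautus test, $(Z,G)$ is observable. For $N\ge n$, it follows that
$$\max_{N-n\le t<N}\|u'_t-u_t\|\gtrsim\|w\|\gtrsim\|G^{N-k}XF^N\xi\|.$$

Feasible points with $N<n$ have objective $O(\sigma)$, whereas $\Omega\gtrsim\sqrt\sigma$ by Appendix E. For small $\sigma$, every feasible point with objective at least $\Omega/2$ therefore has $N\ge n$. The argument of Lemma 1 i), applied to the inputs, gives risk $\gtrsim\Omega\asymp\mathcal R$. ∎
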